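# A Min-Cut Law for Startup Delay, Interruptions and Cost in Peer-to-Peer Streaming over Poisson Links with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stored, infinitely long media file is streamed to several viewers through an arbitrary fixed network of peers. Links deliver packets as independent Poisson processes, may have several receivers, and are either free or costly. We assume instantaneous network-wide feedback, unlimited storage, a large enough packet alphabet, and a free network whose minimum cut exceeds the playback rate.

For every fixed positive budget, we show that the least startup delay with interruption probability at most $\epsilon$ is
$$\frac{\log(1/\epsilon)+(k-1)\log\log(1/\epsilon)}{\alpha}+O(1).$$
Here $\alpha$ is the interruption exponent of a single Poisson server whose rate is the minimum cut of the whole network, and $k$ is the length of the longest chain of nested minimum cuts. A deterministic linear code and one buffer threshold attain this delay. Unlimited spending, nonlinear codes and knowledge of the future together save only a bounded amount. When the minimum cuts of the free and the whole network are suitably nested, we also determine the delay up to a constant for budgets between $\epsilon^{1-\delta}$ and $1$, for any fixed $\delta\in(0,1)$.

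## I. Introduction

A device that plays a video can often obtain packets from its neighbors at no charge, and from a base station at a price. ParandehGheibi, Médard, Ozdaglar and Shakkottai [1] analyzed this choice for one user and two Poisson servers that both hold the whole file. They measured Quality of Experience (QoE) by the startup delay and the probability of an interruption. Their main finding was that the costly server is a very effective backup if it is used only while the buffer is below a threshold. They left open how such decisions should be made in a whole peer-to-peer system.

This paper determines what such a system can achieve. A peer can forward only what it has received, it may be playing the file itself, and one transmission may reach neighbors with different needs. Network coding makes a packet useful to all of them, but a viewer must decode the file *in order*. If the network completes one block before starting the next, deliveries are wasted at block boundaries. A buffer that drains to zero passes many boundaries, so an estimate that is sharp up to a constant factor cannot afford a constant loss at each one.

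We make three contributions, under the assumptions listed in the abstract. Index the network of free links by $0$ and the whole network by $1$. For network $i$, let $\alpha_i$ be the single-server exponent at the min-cut rate, let $k_i$ be the length of the longest chain of minimum cuts, and put $\varphi_i(x)=(1+x)^{k_i-1}e^{-\alpha_i x}$.

First, every policy with startup delay $D$ is interrupted with probability at least $c\varphi_1(D)$, even if it knows the future (Theorem 1). Second, for large $T$ and $T\le D\le T^2$, we construct a policy with threshold $T$ that satisfies
$$\text{cost}\le K\varphi_0(D-T),\qquad \mathbf P(\text{interruption})\le K\varphi_0(D-T)\,\varphi_1(T)$$
(Theorem 2). Its code completes old packets at moments when one cut is far behind the cuts not contained in it. The waste then falls on cuts that are unlikely to cause an interruption. Third, we combine the two bounds (Theorem 3). This gives the optimal delay up to an additive constant for a fixed budget, with no condition on the topology. It does the same for vanishing budgets under a nesting condition on the cuts. All constants depend on the network.

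The single-server trade-off is due to [2]. Optimality of a threshold in a Brownian version of the two-server model is proved in [3], and parallel paths to one viewer are studied in [4]. For general networks, the max-flow min-cut theorem of [5] concerns throughput. The closest results on delay concern a single block. Lun et al. [6] give error exponents for Poisson links, and Haeupler, Kim and Médard [7] show that random coding completes a block at the earliest time possible in hindsight. Dikaliotis et al. [8] study the mean completion time in networks with a single bottleneck. In-order delivery with feedback is treated for one hop in [9]–[11], and delay exponents for queues in series in [12]. We know of no earlier estimate of the optimal interruption probability in a general network that is sharp up to a constant factor. We borrow knowledge spaces and innovative packets from [9], the deterministic choice of coding vectors from [13], and time-varying cuts from [7]. The exponential change of measure is standard in ruin theory [14].

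## II. System Model and QoE Metrics

A source $s$ holds an infinite sequence of media packets. A finite set $V$ of $\nu$ peers contains a nonempty set of *viewers*. Peers start with nothing and can store everything they receive. Packets are vectors of a fixed length over a finite field $\mathbb F$ with $|\mathbb F|\ge 2^\nu$.

There are finitely many links. Link $e$ has a sender in $V\cup\{s\}$, a set of receivers in $V$, and a rate $\lambda_e>0$. It *fires* at the points of a Poisson process of rate $\lambda_e$, independently of the other links. If it is on when it fires, it delivers one packet to all its receivers. That packet is a function of what the sender holds. Free links are always on, and costly links can be switched. Cycles are allowed. A wireless transmitter with random erasures is represented, as in [6], by one link for each possible set of receivers.

**Definition 1 (Policy).** A policy decides which costly links are on and which function each sender applies. These decisions may depend on the firing history and on independent randomness, both known to all nodes, but not on the media content.

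Playback starts at time $D$ and has unit rate. An *interruption* occurs if, for some $j\ge1$, the packets that some viewer holds at time $D+j-1$ do not determine the first $j$ media packets. Let $p^\pi(D)$ be its probability under policy $\pi$. The cost $J^\pi$ is the expected total number of packets delivered by costly links. We study
$$D^*(\epsilon,J)=\inf\{D:\ p^\pi(D)\le\epsilon\text{ and }J^\pi\le J\text{ for some }\pi\}.$$
With one peer, one free link and one costly link, this is the infinite-file model of [1], with cost counted in packets.

Network $0$ consists of the free links and network $1$ of all links.

**Definition 2 (Cuts and chains).** A *cut* is a set $A\subseteq V$ that contains a viewer. A link *enters* $A$ if its sender is outside $A$ and one of its receivers is in $A$. In network $i$, let $E(A)$ be the set of links entering $A$, let $R(A)$ be their total rate, and let $N_A(I)$ count their firings in a time interval $I$. Put $C_i=\min_A R(A)$. A cut attaining this minimum is a *bottleneck*. A *chain* is a sequence of bottlenecks $A_1\supset\dots\supset A_r$ with pairwise different sets $E(A_j)$. The greatest length of a chain is $k_i$.

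For generic rates, $k_i=1$. A line of $r$ equal links ending at the only viewer has a chain of length $r$.

**We assume throughout that $C_0>1$.** Let $\alpha_i$ be the positive root of
$$C_i(1-e^{-\alpha_i})=\alpha_i .$$
Then $\alpha_i<C_i$. By concavity, $C_ie^{-\alpha_i}<1$, and $C_i(1-e^{-\theta})>\theta$ for $0<\theta<\alpha_i$. For $x\ge0$ and $0<p\le1$, define
$$\varphi_i(x)=(1+x)^{k_i-1}e^{-\alpha_ix},\qquad d_i(p)=\frac{\log\frac1p+(k_i-1)\log\big(1+\log\frac1p\big)}{\alpha_i}.$$
The ratio $\varphi_i(d_i(p))/p$ lies between two positive constants. The letters $c$ and $K$ denote positive constants that depend only on the network and may change from line to line.

## III. Limits on the QoE Trade-offs in a Network

A deficit of packets can build up at one bottleneck and continue at a smaller one. The first lemma counts the ways in which this can happen.

**Lemma 1.** Let $A_1\supset\dots\supset A_r$ be a chain in network $i$, and let $d\ge0$. There is a stopping time $\sigma$ with
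$$\mathbf P(\sigma<\infty)\ge c(1+d)^{r-1}e^{-\alpha_id}$$
such that, when $\sigma<\infty$, some times $0=t_0\le\dots\le t_r=\sigma$ satisfy
$$\sum_{j=1}^r N_{A_j}(t_{j-1},t_j]=\sigma-d. \tag{1}$$

*Proof.* Write $\alpha=\alpha_i$. Consider vectors $l$ with $0\le l_1\le\dots\le l_r=d$ whose first $r-1$ entries are integers. There are at least $c(1+d)^{r-1}$ of them.

For each $l$, define a process $X$ that starts at zero and grows at unit speed. During stage $j$ it drops by one at each firing that enters $A_j$. Stage $j$ ends at the first time $t_j$ at which $X=l_j$. After $t_r$ the process is frozen, and we call this stage $r+1$. The process $e^{\alpha X}$ is a bounded martingale, and $X\to-\infty$ if $t_r=\infty$. Hence the event $B_l=\{t_r<\infty\}$ has probability $e^{-\alpha d}$. On this event, (1) holds at time $t_r$. Let $\sigma$ be the least $t_r$ over all $l$.

Take two vectors $l,l'$, with processes $X,X'$. Let $\Delta_t$ be the time up to $t$ during which their stages differ, plus the number of firings in that time. Then $|X_t-X_t'|\le\Delta_t$. On $B_l\cap B_{l'}$ we have
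$$\|l-l'\|_\infty\le2\Delta_\infty. \tag{2}$$
To see this, suppose $l_j<l_j'$. If $t'_j\le t_j$, then $X'-X\ge l_j'-l_j$ at time $t_j'$. Otherwise the stages differ throughout $(t_j,t'_j)$, so $l_j'\le X'_{t_j}+t_j'-t_j\le l_j+2\Delta_\infty$.

Put $z_e=e^{-\alpha}$ if link $e$ currently lowers $X$, and $z_e=1$ otherwise. Define $z'_e$ likewise. The drift of $e^{\alpha(X+X')/2}$, divided by its value, is
$$\sum_e\lambda_e\Big(\frac{1-z_e}2+\frac{1-z'_e}2+\sqrt{z_ez'_e}-1\Big)=-\frac12\sum_e\lambda_e\big(\sqrt{z_e}-\sqrt{z'_e}\big)^2 .$$
Different stages use different link sets, so this is at most a negative constant while the stages differ. Thus $e^{\alpha(X+X')/2+c\Delta}$ is a supermartingale for small $c$. By (2),
$$\mathbf P(B_l\cap B_{l'})\le e^{-\alpha d-c\|l-l'\|_\infty/2}.$$
The sum of the right side over $l'$ is at most $Ke^{-\alpha d}$. The claim follows from the second-moment inequality $\mathbf P(\bigcup_lB_l)\ge(\sum_l\mathbf P(B_l))^2/\sum_{l,l'}\mathbf P(B_l\cap B_{l'})$. ∎

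We say that one chain *lies above* another if its smallest member contains the largest member of the other.

**Theorem 1.**

(a) Every policy, even one that knows all firing times in advance, satisfies $p^\pi(D)\ge c\varphi_1(D)$.

(b) Suppose a chain of length $r_0$ in network $0$ lies above a chain of length $r_1$ in network $1$. For every policy as in Definition 1 and every $0\le d\le D$,
$$p^\pi(D)\ge\big[c(1+d)^{r_0-1}e^{-\alpha_0d}-J^\pi\big]\cdot c(1+D-d)^{r_1-1}e^{-\alpha_1(D-d)}.$$

*Proof.* Fix the firing times and the randomness of the policy. What $A_j$ holds at time $t_j$ is determined by what it held at time $t_{j-1}$ and by the packets that entered it in between. For $j\ge2$, the former is part of what $A_{j-1}$ held.

Apply Lemma 1 to a longest chain of network $1$, with $d=D$. If $\sigma<\infty$, everything that a viewer in the smallest cut holds at time $\sigma$ is a function of at most $\sigma-D$ packets. By then it must have decoded $\sigma-D+1$ media packets, which is impossible. This proves (a).

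For (b), apply Lemma 1 to the chain in network $0$. The probability that a costly packet is ever delivered is at most $J^\pi$. So the bracket is a lower bound on the probability that $\sigma<\infty$ and no costly packet is delivered by time $\sigma$. On this event, the holdings of the smallest cut of that chain are a function of $\sigma-d$ packets. Apply Lemma 1 again to the firings after $\sigma$, which are independent of the past, using the second chain and the deficit $D-d$. The deficits add up to $D$, which forces an interruption as in (a). ∎

## IV. Design and Analysis of a Threshold Policy

### A. The Policy

All packets will be linear combinations of media packets. Let $W_v$ be the span of the coefficient vectors received by peer $v$. Put
$$W_A=\sum_{v\in A}W_v,\qquad f(A)=\dim W_A,\qquad m=\min_{A\text{ a cut}}f(A),\qquad x_t=D+m_t-t.$$
Thus $m$ is the least rank of any viewer, and $x$ plays the role of the buffer size in [1]. A delivery raises each $f(A)$ by at most one.

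Let $F_w$ be the span of the first $w$ unit vectors. The source restricts itself to a *window* $w$, and we set $W_s=F_w$. Each node holds one vector ready and sends it on whichever of its links delivers next. It therefore need not know who will receive it. These vectors are chosen again after every delivery, with a fixed rule for ties.

A node $u$ *mixes* if its vector belongs to $W_u$ and lies outside $W_A$ for every cut $A$ with $W_u\not\subseteq W_A$. Such a vector exists, because there are fewer than $|\mathbb F|$ cuts and fewer than $|\mathbb F|$ proper subspaces cannot cover $W_u$.

**Definition 3 (Attempt).** An attempt has an integer parameter $L$, and we put $G=L^2$. If it starts at $m=m_*$, its *target* is $F=F_{m_*+G+L}$.

1. With window $m_*+G+L$, all nodes mix until $m=m_*+G$.
2. The window becomes $m_*+3G+L$, and all nodes mix until $m=m_*+2G$.
3. At this point, call a cut $S$ *lagging* if $F\not\subseteq W_S$ and every cut $A\not\subseteq S$ satisfies two conditions: $W_A=F$ at the end of step 1, and $f(A)\ge f(S)+2L$ now. If there is a lagging cut $S$, then until $F\subseteq W_S$ the nodes of $S$ mix, and every other node $u$ sends a vector of $(W_u\cap F)\setminus W_S$.
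4. All nodes mix.

The attempt ends as soon as $m=m_*+3G$, even during step 3. It *succeeds* if $F\subseteq W_v$ for every viewer $v$ at that time, and otherwise it *fails*.

**Definition 4 (Threshold policy $\pi^T$).** All costly links are on while $x\le T$ and off while $x>T$. Coding proceeds in *rounds*. At the start of a round, set
$$y=\min\{T,x\},\qquad L=\lceil\log^2y\rceil,\qquad n=\lceil\sqrt y\,\rceil.$$
The round runs attempts until one succeeds. If $n$ attempts fail, it ends with a *flush*, in which the window $w$ stays fixed and all nodes mix until $m=w$.

The policy *gives up*, and turns off the costly links for good, in two cases. The first is that $x$ falls to $y^{3/4}$, which we call a *stall*. The second is that a round is about to start with $y<y_0$.

Here $y_0$ is a large constant depending on the network. We assume $y_0\le T\le D\le T^2$, and we freely use inequalities that hold for all large $y$. The constants in Lemmas 2–7 do not depend on $y_0$. We write $\mathbf E_t$ for expectation given the history up to a stopping time $t$.

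**Lemma 2.**

(a) The policy is well defined. A round raises $m$ by at most $y^{2/3}$, and no interruption occurs before the policy gives up.

(b) Suppose that, outside a flush, a delivery from $u$ enters a cut $A$ without raising $f(A)$. Then just before it, either $u\in V$ and $f(A\cup\{u\})=f(A)$, or $f(A)\ge m+L$.

(c) Let $0<\beta<C_i$. Starting from a stopping time, let $\Delta$ be the time until $m$ has grown by $r$, or a link of network $i$ is off, or the policy gives up. Then the conditional expectation of $e^{\beta\Delta}$ is at most $K^r$, where $K$ depends also on $\beta$.

*Proof.* At most one cut is lagging. Indeed, of two distinct cuts one is not contained in the other, and if the other is lagging then the first already knows $F$.

Let $S$ be lagging and $u\in V\setminus S$. At the end of step 1 we had $W_S+W_u=F$. So $W_u\cap F\not\subseteq W_S$ for as long as $F\not\subseteq W_S$. The same is clear for $u=s$, so the vectors of step 3 exist. Each delivery entering $S$ in step 3 raises $\dim(W_S\cap F)$, which starts at $\dim F-L$ or more. Hence step 3 contains at most $L$ such deliveries.

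If consecutive rounds have scales $y'$ and $y$, then $y\ge(y')^{3/4}$. So $L'\le2L$ and $G'\le4G$. In particular the window never shrinks, and every $W_v$ lies in $F_w$. At the start of a round, all viewers have decoded at least the first $m-2G'$ packets. During the round, $m$ grows by at most $3Gn+L$. The decoded prefix is therefore never shorter than $m$ by more than $3Gn+L+8G\le y^{2/3}$. Before giving up we have $x_t>y^{3/4}$, so this prefix is longer than $t-D$. This proves (a).

For (b), suppose first that $u$ mixes. Then $W_u\subseteq W_A$. This gives the first alternative if $u\in V$, and it gives $f(A)=w\ge m+L$ if $u=s$. If $u$ does not mix, we are in step 3 and its vector lies outside $W_S$, so $A\not\subseteq S$. Such a cut led $S$ by $2L$ when step 3 began, and $S$ has since gained at most $L$. Thus $f(A)\ge m+L$.

For (c), take a cut $A$ that is maximal under inclusion among those with $f(A)=m$. By (b), every delivery entering $A$ raises $f(A)$. This also holds in a flush, where all nodes mix and $w>m$. So the number of cuts at the current minimum level decreases at rate at least $C_i$. It follows that $\Delta$ is stochastically dominated by a sum of $2^\nu r$ independent exponential variables of rate $C_i$. ∎

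### B. Decoding behind a Slow Bottleneck

In this subsection and the next, we fix one of the two networks and drop its index. We suppose that no link outside it has been used.

The *closure* $\bar A$ of a cut $A$ is the union of all sets $B\subseteq V$ with $E(B)\subseteq E(A)$. Since $E(B\cup B')\subseteq E(B)\cup E(B')$, we have $E(\bar A)\subseteq E(A)$. Call $A$ *closed* if $A=\bar A$. Every closure is closed. We need three facts.

- We have $W_{\bar A}=W_A$. Indeed, $W_{\bar A}$ is spanned by the vectors that entered $\bar A$, and each of them was received in $A$.
- Distinct closed cuts have distinct link sets, because $\bar A$ depends only on $E(A)$.
- If $A\subseteq S$ and $S$ is closed, then $\bar A\subseteq S$, because every link entering $\bar A\cup S$ enters $S$.

For a closed bottleneck $S$, let $\mathbf Q_S$ be the law under which the rates of the links in $E(S)$ are multiplied by $e^{-\alpha}$. Its density with respect to $\mathbf P$ up to time $t$ is
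$$e^{\alpha(t-N_S(0,t])}. \tag{3}$$

**Lemma 3.** Let an attempt start at time $0$ with $f(S)\le m+L$, where $S$ is a closed bottleneck. Run it with exactly the links of the fixed network on, and without giving up. With $\mathbf Q_S$-probability at least $G^{-K}$, all viewers know the target before the attempt ends and by time $G^2$.

*Proof.* **A typical event.** Under $\mathbf Q_S$, the rate into $S$ is $Ce^{-\alpha}$. The rate into any other closed cut $A$ is strictly larger. Equality would require $R(A)=C$ and $E(A)\subseteq E(S)$, and hence $E(A)=E(S)$. So for some fixed $\gamma\in(0,1)$, each process $(1+\gamma)N_S-N_A$ has negative drift and bounded jumps. Its supremum has an exponential tail.

Let $\zeta$ be the time of the $3G$-th firing into $S$, and let $b=\lceil K\log G\rceil$ with $K$ large. Take a union bound over the first firing into $S$ in an interval. With probability at least $1/2$, we have $\zeta\le G^2/2$ and
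$$N_A(I)\ge(1+\gamma)N_S(I)-b \tag{4}$$
for all closed $A\ne S$ and all intervals $I\subseteq[0,\zeta]$. We first work on this event. Note that $\nu b\le L$ for large $y$.

**Tracing ranks backward.** Suppose all nodes mix during $(t_0,t]$ with a fixed window $w$. Let $A$ be closed, with $f_t(A)<w$. Go back to the last delivery in this interval that entered $A$ without raising its rank, if there is one. Its sender $u$ had $W_u\subseteq W_A$. So $u\ne s$, and at that moment $A$ and $\overline{A\cup\{u\}}$ had the same rank. Continue backward from this larger cut. We obtain closed cuts $A_1\supsetneq\dots\supsetneq A_r=A$, with $r\le\nu$, and times $t_0\le t_1\le\dots\le t_r=t$ such that
$$f_{t_j}(A_j)=f_{t_0}(A_1)+\sum_{l\le j}N_{A_l}(t_{l-1},t_l],\qquad 1\le j\le r. \tag{5}$$

**Steps 1 and 2.** Suppose one of these steps starts at $t_0$ with $f_{t_0}(S)\le m_{t_0}+L$. Let $t\le\zeta$ lie in that step, and put $Z=N_S(t_0,t]$. For closed $A$, relations (4) and (5) give
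$$f_t(A)\ge\min\{w,\ m_{t_0}+Z-\nu b\}, \tag{6}$$
$$f_t(A)\ge\min\{w,\ m_{t_0}+(1+\gamma)Z-\nu b\}\quad\text{if }A\not\subseteq S, \tag{7}$$
$$f_t(A)\ge f_t(S)-\nu b\quad\text{if }\gamma Z\ge L. \tag{8}$$
For (7), note that no $A_j$ equals $S$. Inequality (8) is clear if $f_t(A)=w$. If some $A_j$ equals $S$, it follows from $f_t(S)\le f_{t_j}(S)+N_S(t_j,t]$. If none does, it follows from $f_t(A)\ge m_{t_0}+(1+\gamma)Z-\nu b$ and $f_t(S)\le m_{t_0}+L+Z$.

By (6), the step ends with $Z\le G+\nu b$. At its end $f(S)\ge m_{t_0}+G$, so $Z\ge G-L$. At that time, (7) and (8) give
$$f(S)\le m+\nu b,\qquad f(A)\ge\min\{w,m+3L\}\quad\text{for all cuts }A\not\subseteq S. \tag{9}$$
The hypothesis on $f(S)$ holds at the start of step 1, and by (9) it holds again at the start of step 2. Both steps end before $\zeta$, since $2G+2\nu b<3G$.

At the end of step 1 we have $w=m+L$, so every cut $A\not\subseteq S$ has $W_A=F$. In particular, all viewers outside $S$ know the target. At the end of step 2, every such cut has $f(A)\ge f(S)+2L$.

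**Step 3.** If $F\not\subseteq W_S$, then $S$ is the lagging cut. Otherwise step 3 is skipped, because a lagging cut $S'$ could not contain $S$ and would need $f(S)\ge f(S')+2L$, contrary to (9).

Let step 3 occupy $(t',t'']$, which may be empty. It ends before $\zeta$, since it contains at most $L$ firings into $S$. In this step, a delivery that enters a closed cut $A\subseteq S$ without raising its rank comes from a mixing node $u\in S$. Then $\overline{A\cup\{u\}}\subseteq S$, so the backward tracing applies within $S$. By (4) and (9),
$$f_{t''}(A)\ge m_{t'}+N_S(t',t'']-\nu b\ge f_{t''}(S)-2\nu b.$$

Thus, with probability at least $1/2$, the following hold at the stopping time $t''\le G^2/2$:

- $F\subseteq W_S$, and every viewer outside $S$ knows $F$;
- every viewer in $S$ is within $2\nu b$ dimensions of $W_S$;
- $f(S)\le m_*+2G+2L<m_*+3G$.

**Step 4.** Condition on any history up to $t''$ with these properties. Let $v\in S$ be a viewer with $W_v\ne W_S$, and consider the cut $X=\{u\in S:W_u\subseteq W_v\}$. Some link with sender in $S\setminus X$ enters $X$. Otherwise $E(X)\subseteq E(S)$, with equality because $S$ is a bottleneck, and then $W_S=W_{\bar X}=W_v$.

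If that link fires next, it carries a vector outside $W_v$. So either $W_v$ grows or $X$ shrinks. Hence at most $\nu$ prescribed firings raise the rank of $v$, and at most $2\nu^3b$ prescribed firings give $W_S$ to every viewer in $S$. They leave $W_S$ unchanged, so the attempt does not end meanwhile. The next firings are exactly these, and take total time at most $G^2/2$, with probability at least $\frac12c^{2\nu^3b}\ge G^{-K}$. ∎

### C. A Potential over the Cuts

An *episode* starts when $x$ reaches $T$ from above, or at time $0$ if $D=T$. It ends when $x>T$ or the policy gives up. We analyze an interval $[\sigma,\tau]$ of one of two kinds. The constant $x_0\ge2$ is fixed in Lemma 4.

- **(I)** The network is $0$ and $z=T-x_0$. Here $\sigma=0$, and $\tau$ is the first time at which $x\le T$ or $x\ge3T^2$.
- **(II)** The network is $1$ and $z=0$. Here $[\sigma,\tau]$ is an episode.

In both cases, exactly the links of the chosen network are on before $\tau$, and no other link has been used. Moreover $\xi=x-z$ satisfies $x_0\le\xi\le y^3$. In (I) this holds because $y=T$. In (II) it holds because $y^{3/4}\le x\le2y$, by Lemma 2(a).

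For a closed cut $A$, let $h(A)$ be the greatest length of a strictly nested sequence of closed bottlenecks contained in $A$. Then $0\le h(A)\le k$. Define
$$g_0(x)=x^{-2},\qquad g_1(x)=1-\frac1x,\qquad g_h(x)=x^{h-1}\quad(h\ge2).$$
For $x\ge2$ and $h\ge1$,
$$g_{h-1}\le g_h,\qquad g_{h-1}\le g_h',\qquad x^{-2}g_h\le g_h'. \tag{10}$$
Put $\xi(A)=\xi+f(A)-m$, and define
$$\phi_A=M^{|A|}\,g_{h(A)}(\xi(A))\,e^{-\alpha\xi(A)},\qquad\Phi=\sum_{A\text{ closed}}\phi_A,$$
where $M>1$ is a constant. We take $x_0$ so large that each $g_h(x)e^{-\alpha x}$, $h\le k$, decreases on $[x_0,\infty)$. Then every $\phi_A$ increases between firings. Since $\xi(A)\le\xi+4G\le2y^3$, we have
$$\xi^{-2}e^{-\alpha\xi}\le\Phi\le K\varphi(\xi),\qquad \phi_A\le y^Ke^{-\alpha(f(A)-m)}\,\Phi. \tag{11}$$

**Lemma 4.** The constants $x_0$ and $M$ can be chosen so that, on $[\sigma,\tau)$ and outside flushes, the drift of $\Phi$ is at most
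$$-cy^{-6}\Phi-c\sum_{A\text{ closed},\ R(A)>C}\phi_A .$$

*Proof.* Write $g=g_{h(A)}$ and $a=\xi(A)$. If every delivery entering $A$ raised its rank, the drift of $\phi_A$ would be $M^{|A|}e^{-\alpha a}$ times
$$\big(\alpha-R(A)(1-e^{-\alpha})\big)g(a)-g'(a)+R(A)e^{-\alpha}\big(g(a+1)-g(a)\big).$$
Let $a\ge x_0$ with $x_0$ large. If $R(A)>C$, this expression is at most $-c_0g(a)$. If $R(A)=C$, its first term vanishes, and it is at most $-c_0g'(a)$ because $Ce^{-\alpha}<1$. Neither $c_0>0$ nor $x_0$ depends on $M$.

A link $e\in E(A)$ whose next delivery would not raise $f(A)$ adds at most $\lambda_e\phi_A$ to the drift. Lemma 2(b) leaves two cases.

In the first case, let $u$ be the sender and $B=\overline{A\cup\{u\}}$. Then $\xi(B)=\xi(A)$, $|B|>|A|$ and $h(B)\ge h(A)$. If $B$ is a bottleneck, then $h(B)\ge h(A)+1$. By (10), the added term is at most $\lambda_e/(c_0M)$ times the size of the negative term belonging to $B$. For large $M$, all such additions together cancel at most half of the negative terms.

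In the second case $f(A)\ge m+L$, so $\phi_A\le y^Ke^{-\alpha L}\Phi=o(y^{-6})\Phi$ by (11). The claim follows from the last inequality in (10) and $\xi(A)\le2y^3$. ∎

The next lemma shows that failed attempts lose a definite fraction of the potential.

**Lemma 5.** There is a constant $K_0\ge1$ such that, with $q=G^{-K_0}$, an attempt starting at a time $t\in[\sigma,\tau)$ satisfies
$$\mathbf E_t[\Phi_{\rm end};\ \text{the attempt fails before }\tau]\le(1-q)\Phi_t .$$

*Proof.* Shift time so that $t=0$, and let $B$ be the event in the statement. Let $\rho$ be the first time at which $\tau$ occurs, the attempt ends, or all viewers know the target. On $B$, $\rho$ is the end of the attempt. Choose a closed cut $S$ with the largest $\phi_S(0)$, so that $\phi_S(0)\ge2^{-\nu}\Phi_0$.

Suppose $S$ is not a bottleneck. Lemma 4 gives
$$\mathbf E[\Phi_\rho;B]+\mathbf E[\Phi_\rho;B^c]+c\,\mathbf E\int_0^\rho\phi_S\,dt\le\Phi_0 .$$
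With probability at least $c$, no link fires in $[0,1]$. On that event, either $\rho=\tau\le1$, so that $B^c$ occurs with $\Phi_\rho\ge\Phi_0$, or the integral is at least $\phi_S(0)$. Hence $\mathbf E[\Phi_\rho;B]\le(1-c)\Phi_0$.

Suppose $S$ is a bottleneck. By (11), $f_0(S)\le m_0+L$. Up to $\tau$, the attempt coincides with the one in Lemma 3. So $B'=B^c\cap\{\rho\le G^2\}$ has $\mathbf Q_S(B')\ge G^{-K}$. On $B'$,
$$\max\{x_0,\ \xi_0(S)-G^2\}\le\xi_\rho(S)\le\xi_0(S)+N_S(0,\rho]-\rho .$$
Since $h(S)\ge1$, the left inequality shows that $g_{h(S)}(\xi(S))$ has decreased by at most a factor $G^K$. The right inequality then gives
$$\Phi_\rho\ge G^{-K}\phi_S(0)\,e^{\alpha(\rho-N_S(0,\rho])}.$$
By (3), $\mathbf E[\Phi_\rho;B']\ge G^{-K}\Phi_0$. Subtract this from $\mathbf E\Phi_\rho\le\Phi_0$. ∎

A flush raises $m$ by $L$. By (11) and Lemma 2(c) with $\beta=\alpha$, a flush, or the rest of one, stopped at $\tau$, multiplies the expectation of $\Phi$ by at most $y^KK^L\le e^{K_1L}$. We fix $K_0$ and $K_1$ large enough for both networks, and $K_1$ large enough for the flush estimate in Lemma 7.

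Let $a_t$ be the number of attempts that have failed so far in the current round. Define
$$\omega_t=1+e^{K_1L}(1-q)^{n-a_t}.$$
This weight records how close the round is to a flush. It never exceeds $2e^{K_1L}$, and a failure at most doubles it. Since $qn$ grows faster than every power of $\log y$, we have $\omega_t\le2$ whenever $a_t\le n/2+1$.

**Lemma 6.** Let $t\in[\sigma,\tau)$ be a stopping time. Let $\rho$ be the earlier of $\tau$ and the end of the current round. Then
$$\mathbf E_t\Phi_\rho\le2\omega_t\Phi_t. \tag{12}$$
If the round starts at $t$, then
$$\mathbf E_t\Big[\Phi_\rho\mathbf 1_{\rho<\tau}+\tfrac18\omega_\tau^2\Phi_\tau\mathbf 1_{\rho=\tau}\Big]\le(1-cy^{-6})\Phi_t. \tag{13}$$

*Proof.* If $t$ lies in a flush, (12) follows from the choice of $K_1$. Otherwise let $\rho'$ be the earlier of $\rho$ and the start of the flush. Lemma 4 gives $\mathbf E_t\Phi_{\rho'}\le\Phi_t$. A flush requires at least $n-a_t-1$ further complete attempts to fail. By Lemma 5, the paths with a flush contribute at most $e^{K_1L}(1-q)^{n-a_t-1}\Phi_t$ to $\mathbf E_t\Phi_\rho$. This proves (12).

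Now let the round start at $t$. With probability at least $c$, no link fires in $[t,t+1]$. Then either $\rho'=\tau$ and $\Phi_\tau\ge\Phi_t$, or $\int_t^{\rho'}\Phi\ge\Phi_t$. Lemma 4 therefore gives
$$\mathbf E_t\big[\Phi_{\rho'}(1-\tfrac12\mathbf 1_{\rho'=\tau})\big]\le(1-cy^{-6})\Phi_t .$$
If fewer than $n/2$ attempts fail before $\tau$, then $\rho=\rho'$ and $\omega_\rho\le2$. So the last display bounds the contribution of these paths to (13). By Lemma 5, the remaining paths contribute at most $4e^{3K_1L}(1-q)^{n/2}\Phi_t=o(y^{-6})\Phi_t$. ∎

### D. Returns to the Threshold

We also need a coarser estimate that holds whether the costly links are on or off. Put $\theta=\alpha_0/2$. Choose $\eta>0$ so small that $\theta'=\theta-2\eta$ satisfies $C_0(1-e^{-\theta'})>\theta$. Define
$$Y_t=e^{\theta(T-x_t)+\eta m_t}$$
until the policy gives up, and $Y_t=0$ from then on.

**Lemma 7.** For every stopping time $t$ before the policy gives up,
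$$\mathbf E_t\int_t^\infty Y_u\,du\le K\omega_tY_t .$$

*Proof.* Let $\Psi_t=\sum_AM_1^{|A|}e^{\theta t-\theta'f_t(A)}$, where the sum is over all cuts. If every free delivery entering a cut raised its rank, each term would have relative drift at most $\theta-C_0(1-e^{-\theta'})<0$. Costly deliveries can only lower $\Psi$.

Outside a flush, Lemma 2(b) describes the corrections. Those of the first kind are absorbed by the terms of the cuts $A\cup\{u\}$ when the constant $M_1$ is large. Those of the second kind add up to at most $Ke^{-\theta'L}\Psi$. So the drift of $\Psi$ is at most $-c\Psi$.

Up to constant factors, $Y=e^{\theta(T-D)}e^{-\eta m}\Psi$. Let $t$ lie outside a flush, and let $\rho'$ be the time at which the attempts of the current round end or the policy gives up. It follows that
$$\mathbf E_t\Big[Y_{\rho'}e^{\eta(m_{\rho'}-m_t)}+\int_t^{\rho'}Y_u\,du\Big]\le KY_t. \tag{14}$$
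Deliveries never raise $Y$. By Lemma 2(c), the terminal value of $Y$ in a flush, plus its integral over the flush, has expectation at most $e^{K_1L}$ times its initial value. The same holds for the rest of a flush in progress.

Each complete attempt raises $m$ by $3G$, and $Ke^{K_1L-3\eta G}\le1/2$. By (14), a complete round therefore at least halves the expectation of $Y$. Its expected integral is at most $K$ times the initial value. For the round in progress at $t$, the terminal value and the integral have total expectation at most
$$K\big(1+e^{K_1L-3\eta G(n-a_t-1)^+}\big)Y_t\le K\omega_tY_t .$$
Summing over the rounds proves the claim. ∎

### E. Cost and Interruption Probability

**Theorem 2.** There are constants $y_0$ and $K$, depending only on the network, such that for $y_0\le T\le D\le T^2$,
$$J^{\pi^T}\le K\varphi_0(D-T),\qquad p^{\pi^T}(D)\le K\varphi_0(D-T)\,\varphi_1(T).$$

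*Proof.* Fix $y_0$ large enough for all the estimates above and below.

**One episode.** Consider case (II). Let $t$ be the start of the episode, or the start of a round within it. Then $x_t\ge y$. Fix $\beta\in(\alpha_1,C_1)$. By Lemma 2 and (11), the probability that the current round stalls within the episode is at most
$$K^{y^{2/3}}e^{-\beta(x_t-y^{3/4})}\le e^{-cy}\Phi_t .$$
This is smaller than the margin $cy^{-6}\Phi_t$ in (13). Use (12) for the round in progress at $\sigma$, and iterate (13) over the later rounds. This gives
$$\mathbf E_\sigma[\Phi_\tau;\tau<\infty]+\mathbf P_\sigma(\text{stall at }\tau)\le K\omega_\sigma\Phi_\sigma .$$
If the policy gives up without a stall, then $x_\tau<y_0$, so $\Phi_\tau\ge c$. Also $\Phi_\sigma\le K\varphi_1(T)$. Hence
$$\mathbf P_\sigma(\text{give up in this episode})\le K\omega_\sigma\varphi_1(T). \tag{15}$$

**Reaching the threshold.** From now on, $\tau$ is the time defined in case (I). We claim that
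$$\mathbf E\big[\omega_\tau^2e^{\theta(T-x_\tau)};\tau<\infty\big]\le K\varphi_0(D-T). \tag{16}$$
Iterating (13) gives $\mathbf E[\omega_\tau^2\Phi_\tau;\tau<\infty]\le8\Phi_0\le K\varphi_0(D-T)$. This handles the event $x_\tau=T$, on which $\Phi_\tau\ge c$. If instead $x_\tau\ge3T^2$, the variable in (16) is at most
$$4e^{2K_1L}e^{-\alpha_0(3T^2-T)/2}\le e^{-\alpha_0T^2}\le\varphi_0(D-T).$$

**Cost.** The costly links are off before $\tau$. Whenever they are on, $e^{-\eta m_\tau}Y_t\ge1$. By Lemma 7 and (16), their expected time on is at most $K\varphi_0(D-T)$. Multiplying by their total rate bounds $J^{\pi^T}$.

**Summing over episodes.** Let $\sigma$ range over the starting times of episodes. These times are at least $\tau$. They lie in $D-T+\mathbb Z$, so they are at least one unit apart. After each, with probability at least $c$, no link fires for one unit of time. During that unit $Y$ increases and the policy does not give up. Lemma 7 therefore gives
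$$\mathbf E_\tau\sum_\sigma e^{\eta(m_\sigma-m_\tau)}\le K\omega_\tau e^{\theta(T-x_\tau)}.$$
The weight $\omega$ is at most $2$ at the start of a round and at most doubles with each failure. Each complete attempt multiplies $e^{\eta m}$ by at least $2$. Hence $\omega_\sigma\le2\omega_\tau e^{\eta(m_\sigma-m_\tau)}$. With (16), this yields
$$\mathbf E\sum_\sigma\omega_\sigma\le K\varphi_0(D-T).$$
The policy can give up only during an episode, and by Lemma 2(a) there is no interruption unless it does. Summing (15) over the episodes completes the proof. ∎

For one viewer and two servers, these bounds have the same form as those of [1] for the risky policy started above its threshold. In a network, the minimum cuts take the place of the server rates, and the chains supply the polynomial factors.

## V. The Optimal Trade-off

**Theorem 3.** In the model of Section II, with $C_0>1$, the following hold as $\epsilon\to0$.

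(a) For every fixed $J\in(0,\infty]$,
$$D^*(\epsilon,J)=\frac{\log(1/\epsilon)+(k_1-1)\log\log(1/\epsilon)}{\alpha_1}+O(1).$$
The formula is unchanged if policies may know all firing times in advance.

(b) Fix $\delta\in(0,1)$. Uniformly over $\epsilon^{1-\delta}\le J\le1$,
$$D^*(\epsilon,J)\le d_0(J)+d_1(\epsilon/J)+O(1). \tag{17}$$
If a longest chain of network $0$ lies above a longest chain of network $1$, then (17) is an equality. If some bottleneck of network $0$ merely contains some bottleneck of network $1$, then (17) is an equality up to $O(\log\log(1/\epsilon))$.

*Proof.* We have $\varphi_i(x+b)\le\varphi_i(x)\varphi_i(b)$, and $\varphi_i(b)\to0$ as $b\to\infty$. So shifting the argument of $\varphi_i$ by a large constant $b$ absorbs any constant factor.

Take $T=d_1(\epsilon/J)$ and $D=T+d_0(J)+b$. Then $T\ge\delta\log(1/\epsilon)/\alpha_1$ and $D=O(\log(1/\epsilon))$, so Theorem 2 applies for small $\epsilon$. For large $b$, it gives cost at most $J$ and interruption probability at most $\epsilon$. This proves (17). Taking the fixed budget $\min\{J,1\}$ gives the upper bound in (a).

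A policy that is feasible at one delay is feasible at every larger delay. By Theorem 1(a), no policy is feasible at $D=d_1(\epsilon)-b$ when $b$ is large, even with knowledge of the future. This completes (a).

Suppose the longest chains are nested as in (b). If $d_0(J)\le b$, the required lower bound follows from the one just proved, since $d_1(\epsilon/J)\le d_1(\epsilon)$. Otherwise put
$$d=d_0(J)-b,\qquad D=d+d_1(\epsilon/J)-b.$$
For large $b$ and any policy with $J^\pi\le J$, the bracket in Theorem 1(b) is at least $J$, and the remaining factor exceeds $\epsilon/J$. So this delay is infeasible.

If only two bottlenecks are nested, repeat this argument with $r_0=r_1=1$, replacing $k_0$ and $k_1$ by $1$ in $\varphi_i$ and $d_i$. This changes $d_0(J)+d_1(\epsilon/J)$ by $O(\log\log(1/\epsilon))$. ∎

When $k_0=k_1=1$ and the bottlenecks are nested, part (b) reads
$$D^*(\epsilon,J)=\frac1{\alpha_0}\log\frac1J+\frac1{\alpha_1}\log\frac J\epsilon+O(1).$$
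In this range, the whole system has the same trade-off, up to a bounded delay, as the single user of [1] with rates $R_0=C_0$ and $R_1=C_1$. This applies, for example, to any topology with generic free rates in which paying multiplies every link rate by a common factor.

The nesting condition in (b) cannot simply be dropped. Take two viewers with separate links from the source. Give them free and total rates $(2,5)$ and $(3,4)$, respectively, so that $C_0=2$ and $C_1=4$. Apply (17) to each viewer separately, with half the budget and half the interruption probability. At $J=\sqrt\epsilon$, the resulting delay is smaller than the right side of (17) by an amount of order $\log(1/\epsilon)$.

## VI. Conclusions and Future Work

The backup effect found in [1] extends to every fixed Poisson network with full feedback whose free minimum cut exceeds the playback rate. Any fixed positive budget for the entire stream gives, up to a constant, the startup delay of the network with all links permanently on. The decision to pay needs only the least rank among the viewers and one threshold. Requiring all viewers to decode in order adds only a bounded delay to the cut-set bound.

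Several questions remain. The trade-off for vanishing budgets without nested bottlenecks is not determined here. Our constants are not uniform in the number of peers or as $C_0$ approaches one. The code examines every cut and relies on instantaneous network-wide feedback, so it establishes a limit and is not yet a practical protocol. It would be useful to know whether local or delayed feedback can attain the same limit.
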